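# The Cost of Tailoring a Training Set to Exact Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Yao showed that moderator selection is a submodular problem when the categorical features are mutually independent in the training set. They proposed to enforce this condition by removing or duplicating samples. We ask how many samples must be changed. For an independent population, sampling noise suggests about $\sqrt N$ out of $N$. We show that the answer is usually much larger, for an arithmetic reason. With $m\ge4$ binary features and typical marginals, it has order $(N/\log N)^{(m-1)/(m+1)}$. We determine the order for every table shape, and show that the same arithmetic term separates whole-sample from fractional removal in typical dependent data. When the number of features grows, we find the exact limiting fraction of changed samples. For binary features this fraction falls from one to zero at $N=m^{m/4}e^{O(m)}$, or at $N=m^{m/2}e^{O(m)}$ if only removal is allowed.

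## 1 Introduction

A moderator is a categorical feature that changes how a label depends on other variables. Wang and Yao [15] select moderators by minimizing a penalized fitting error, which is submodular if the candidates are mutually independent. The hypothesis concerns the frequencies in the training set, so it almost never holds in raw data. They therefore *tailor* the data, removing and duplicating samples until all cells of the contingency table have equal size.

Unless the population is uniform, this recipe changes a constant fraction of the data. Equal cells are unnecessary, since any table of product form will do. If the population is already independent, fractional weights repair the sample with a total change of order $\sqrt N$. It is natural to expect that whole samples can do about as well.

We show that in general they cannot. Let the features have $k_1\ge\dots\ge k_m\ge2$ levels, with $m\ge2$. Put $K=k_1$, let $r$ be the number of features with $K$ levels, and define

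$$\alpha=1+\sum_{i=2}^m\Big(1-\frac1{k_i}\Big),\qquad R_N=N^{1-1/\alpha}(\log N)^{-(r-1)/(K\alpha)}. \tag{1}$$

For an independent population with typical marginals, the cheapest tailoring changes on the order of $\sqrt N+R_N$ samples (Theorem 2). The second term dominates for every shape except two-way tables and $k\times2\times2$ tables.

| Shape | $R_N$ |
|---|---|
| $2\times2$ | $(N/\log N)^{1/3}$ |
| $2\times2\times2$ | $(N/\log N)^{1/2}$ |
| $3\times2\times2$ | $N^{1/2}$ |
| $3\times3\times2$ | $N^{7/13}(\log N)^{-2/13}$ |
| $2\times2\times2\times2$ | $(N/\log N)^{3/5}$ |

For a typical dependent table, $R_N$ is the order of the extra loss caused by removing whole samples instead of fractions (Theorem 3). We then let $m$ grow and compute the limit of the relative cost (Theorem 4). Fractional tailoring becomes cheap at an exponential sample size, while whole-sample tailoring becomes cheap at a superexponential one.

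**Example 1.** *Suppose four binary features are independent in a training set, and their frequencies of ones are $a_i/b_i$ in lowest terms. Then the size of the set is a multiple of $b_1b_2b_3b_4$. For the frequencies $0.5,0.4,0.5,0.6$ simulated in [15], it is a multiple of $100$. For $0.51,0.41,0.49,0.59$, it is a multiple of $10^8$. A cheap tailoring must approximate the frequencies by fractions with small denominators, and must also keep the size close to $N$.*

## 2 Related Work

### 2.1 Fractional tailoring

Rudas, Clogg and Lindsay [11] measure lack of fit by the smallest fraction of a population that must be removed for independence to hold. Pearson and Lladser [10] study the corresponding weight for binary strings. Both allow real masses. Theorem 3 determines the integrality gap of this relaxation. Its proof uses the passage to logarithms and linear constraints that is familiar in this literature.

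### 2.2 Exactly balanced data

Kuperberg, Lovett and Peled [7] prove the existence of small orthogonal arrays, and L. Wang [16] selects subsamples that approach such arrays. There the marginals are prescribed and uniform. In our problem they are free, and the difficulty lies in choosing them.

### 2.3 Rational approximation

The smallest denominator of a fraction near a random point was studied by Kruyswijk and Meijer [5], Chen and Haynes [2], and Marklof [9]. De Saxcé [3] treats rational approximation on flag varieties, which include products of projective spaces. These works approximate proportions and leave the total size free. Applied feature by feature and followed by integer rescaling, the smallest-denominator bounds place our arithmetic term between $N^{1-1/\alpha_0}$ and $N^{1-1/(\alpha_0+1)}$, where $\alpha_0=\sum_i(1-1/k_i)$. We show that the correct parameter is $\alpha=\alpha_0+1/K$, and we find the logarithmic factor.

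Our second moment argument uses reduced fractions in the manner of Duffin and Schaeffer [4]. The random lattices in Section 5 follow Marklof [8, 9]. We know of no earlier determination of the tailoring cost in either regime.

## 3 Problem Formulation

### 3.1 Independent tables

A training set has a table $n$ of counts indexed by $[k_1]\times\dots\times[k_m]$. We write $|\cdot|$ for the $\ell_1$ norm. With label $Y$ and no continuous features, the fitting error of [15] is $f(S)=\mathrm E[\mathrm{Var}[Y\mid Z_S]]$, computed from the empirical distribution. Let $\mathcal I$ be the set of tables $v_1\otimes\dots\otimes v_m$ with nonnegative integer vectors $v_i$.

**Lemma 1.** *For a nonempty training set, the following are equivalent: (i) $f$ is submodular for every choice of labels; (ii) the features are mutually independent in the training set; (iii) $n\in\mathcal I$.*

Thus every tailoring that guarantees submodularity without looking at the labels must end in $\mathcal I$. All lemmas are proved in the Appendix.

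### 3.2 The tailoring cost

Let $D(n)$ be the minimum of $|n-v|$ over those $v\in\mathcal I$ that vanish on the empty cells of $n$. It is the least number of removals and duplications needed. Define $D^-(n)$ and $D^+(n)$ by also requiring $v\le n$ and $v\ge n$, respectively.

For positive marginals $p=(p_1,\dots,p_m)$ and real $N>0$, put

$$P=p_1\otimes\dots\otimes p_m,\qquad \Delta_N(p)=\min_{v\in\mathcal I}|NP-v|.$$

The marginals are *typical* if $p$ is drawn from a fixed law with a density on the product of simplices. We write $X_N\asymp_P a_N$ if

$$\lim_{C\to\infty}\liminf_{N\to\infty}\Pr(a_N/C\le X_N\le Ca_N)=1 .$$

The notation $A\ll B$ means $A=O(B)$. Implied constants depend on the shape and on any subscripts.

## 4 Solving the Tailoring Problem for a Fixed Shape

### 4.1 A single-feature analysis

For a probability vector $p$ on $k$ levels, let $p'$ denote its first $k-1$ coordinates. Let $\|\cdot\|$ be the sup-norm distance to the nearest integer vector. A positive integer $b$ is an *$\epsilon$-denominator* of $p$ if $\|bp'\|\le\epsilon b$. Let $q_\epsilon(p)$ be the smallest one. Every $b\ge1/(2\epsilon)$ qualifies.

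Let $\mathcal E(N,\epsilon)$ be the event that $p_1,\dots,p_m$ have $\epsilon$-denominators $b_1,\dots,b_m$ with

$$|b_1\cdots b_m-N|\le\epsilon N. \tag{2}$$

**Lemma 2.** *Let $0<\epsilon<1$. If $\Delta_N(p)\le\epsilon N/2$, then $\mathcal E(N,\epsilon)$ holds. If $\mathcal E(N,\epsilon)$ holds and all marginal probabilities are at least $K\epsilon$, then $\Delta_N(p)\le(1+2mK)\epsilon N$.*

Put $\beta=\epsilon^{-(1-1/k)}$ and consider the lattice of determinant one

$$\Lambda_\epsilon(p)=\Big\{\Big(\frac b\beta,\frac{a-bp'}{\epsilon\beta}\Big):b\in\mathbb Z,\ a\in\mathbb Z^{k-1}\Big\}.$$

The $\epsilon$-denominators come from its nonzero points $(t,w)$ in the cone $|w|_\infty\le t$. The next estimate is standard; compare [9].

**Lemma 3.** *If $p'$ is uniform on $[0,1]^{k-1}$, then for $0<\epsilon<1$ and $y>0$,*

$$\Pr(q_\epsilon\le y\beta)\ll y^k,\qquad \Pr(q_\epsilon>y\beta)\ll y^{-k}.$$

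This suggests using the smallest denominators for all features but the first, which is left to adjust the size.

> **Algorithm 1** Constructing a nearby independent table
>
> **Input:** marginals $p$, size $N$, tolerance $\epsilon$
>
> 1. For $i=2,\dots,m$, set $b_i\leftarrow q_\epsilon(p_i)$.
> 2. Set $b_1\leftarrow\lceil N/(b_2\cdots b_m)\rceil$.
> 3. Round each $b_ip_i'$ and complete it to a vector $v_i$ with sum $b_i$.
> 4. Return $v_1\otimes\dots\otimes v_m$.

The algorithm realizes $\mathcal E(N,\epsilon)$ whenever $b_2\cdots b_m\le\epsilon N$. By Lemma 3, this happens once $\epsilon$ is a large multiple of $N^{-1/\alpha}$. We will see that this order is optimal when $r=1$. When $r\ge2$, sharing the adjustment among the first $r$ features gains a power of $\log N$.

### 4.2 The distance to the nearest independent table

Let $\tau_r(u)$ count ordered factorizations of $u$ into $r$ factors, and let $\varphi$ be Euler's function. We use the divisor bound $\tau_r(u)=u^{o(1)}$, the bound $u/\varphi(u)=u^{o(1)}$, and two consequences of classical theorems.

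**Lemma 4.** *(a) If $X^{1/5}\le H\le X/4$, then*

$$\sum_{|u-X|\le H}\tau_r(u)\,(u/\varphi(u))^r\ll H(\log X)^{r-1}.$$

*(b) If $B^{3/2}\le X\le B^{7/2}$ and $0<\delta\le1/2$, then*

$$\#\{B<b\le2B:\|X/b\|\le\delta\}=2\delta B+O(B^{13/14}).$$

Put $d=K-1$, and let $p'$ be uniform on $[0,1]^d$. Let $E(b)$ be the event that $|p'-a/b|_\infty\le\epsilon$ for some $a\in\mathbb Z^d$ with $\gcd(a_1,\dots,a_d,b)=1$. For $\epsilon b<1/2$, counting these vectors gives

$$(2\epsilon b)^d\,\varphi(b)/b\le\Pr(E(b))\le(2\epsilon b)^d. \tag{3}$$

**Lemma 5.** *Let $b\ne b'$ both be smaller than $1/(2\epsilon)$, and put $\rho=\gcd(b,b')/(\epsilon bb')$. Uniformly as $\epsilon\to0$,*

$$\Pr(E(b)\cap E(b'))\le\big(1+\epsilon^{-o(1)}\min(1,\rho)\big)\Pr(E(b))\Pr(E(b')).$$

**Theorem 1.** *For typical marginals, $\Delta_N(p)\asymp_P R_N$ as $N\to\infty$ through the real numbers.*

*Proof.* Fix $x>0$ and set $\epsilon=xR_N/N$, $\ell=\log(1/\epsilon)$ and $\beta_i=\epsilon^{-(1-1/k_i)}$. Then

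$$M:=(N\epsilon^\alpha)^K\ell^{r-1}\longrightarrow x^{K\alpha}\alpha^{1-r}.$$

For any $b_{r+1},\dots,b_m$, the number $X=N/(b_{r+1}\cdots b_m)$ satisfies

$$\epsilon^{1+rd}X^K\ell^{r-1}=M\prod_{i>r}(b_i/\beta_i)^{-K}. \tag{4}$$

By Lemma 2, it suffices to show that $\limsup_N\Pr(\mathcal E)\to0$ as $x\to0$, and that $\liminf_N\Pr(\mathcal E)\to1$ as $x\to\infty$. Both statements pass to absolutely continuous laws. We may therefore take the $p_i'$ independent and uniform on unit cubes. Below, $o(1)$ refers to $N\to\infty$ with $x$ and $y$ fixed.

**Small $x$.** Fix $0<y<1$. By Lemma 3 and a union bound,

$$\Pr(\mathcal E)\ll y^2+\Sigma,\qquad \Sigma=\sum\prod_i(\epsilon b_i)^{k_i-1},$$

where the sum is over tuples satisfying (2) with all $b_i>y\beta_i$. We claim that $\Sigma\ll_yM+o(1)$. This suffices, on letting $x\to0$ and then $y\to0$.

Suppose first that $r\ge2$, and fix $b_{r+1},\dots,b_m$. If $r=m$, then $X=N=\epsilon^{-\alpha+o(1)}$ with $\alpha\ge3/2$. If $r<m$, then $K\ge3$, and no tuple occurs unless $X\gg_y\beta_1^2\ge\epsilon^{-4/3}$. In both cases $\epsilon X\ge X^{1/5}$ for large $N$.

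The product of the first $r$ factors in $\Sigma$ depends only on $u=b_1\cdots b_r$. By Lemma 4(a), its sum is at most a constant times (4). For $i>r$, we have $k_i<K$ and $\epsilon^{k_i-1}\beta_i^{k_i}=1$, so

$$\sum_{b>y\beta_i}(\epsilon b)^{k_i-1}(b/\beta_i)^{-K}\ll_y1 .$$

The claim follows in this case.

Now suppose $r=1$. Divide the tuples into boxes $B_i<b_i\le2B_i$ for $i\ge2$, where $B_i=T_i\beta_i$ and $T_i\in\{y,2y,4y,\dots\}$. Put $T=\prod_{i\ge2}T_i$. A box containing at most $A\epsilon N$ tuples contributes

$$\ll A\epsilon N\Big(\frac{\epsilon N}{B_2\cdots B_m}\Big)^{K-1}\prod_{i\ge2}(\epsilon B_i)^{k_i-1}=AM\prod_{i\ge2}T_i^{k_i-K}. \tag{5}$$

The divisor bound allows $A=\epsilon^{-o(1)}$. There are $O(\ell^{m-1})$ nonempty boxes, and the last product is $\ll_y1/T$. Hence the boxes with $T>\epsilon^{-1/50}$ contribute $o(1)$ in total.

In any other box, fix $b_3,\dots,b_m$ and put $X'=N/(b_3\cdots b_m)$. Condition (2) implies

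$$|b_1-X'/b_2|\le\delta,\qquad\delta:=\epsilon X'/B_2\gg_x\epsilon^{1/50}.$$

The number of such pairs $(b_1,b_2)$ is $O(\delta B_2)=O(\epsilon X')$. This is immediate if $\delta\ge1/2$. Otherwise it follows from Lemma 4(b). Indeed, $y\epsilon^{-1/2}\le B_2\ll_y\epsilon^{-51/50}$, so for large $N$ we have $B_2^{3/2}\le X'\le B_2^{7/2}$ and $B_2^{-1/14}\le\delta$. Summing over $b_3,\dots,b_m$ gives $A=O(1)$. Summing (5) now proves the claim.

**Large $x$.** Fix $y>1$, and take $b_i=q_\epsilon(p_i)$ for $i>r$. With probability $1-O(y^{-2})$, each lies in $[\beta_i/y,y\beta_i]$. Condition on such values, and denote the quantity (4) by $M'$. Then

$$y^{-mK}M\le M'\le y^{mK}M.$$

If $r=1$, then $M'=(\epsilon X)^K$. This exceeds one for large $x$, and Algorithm 1 succeeds.

Let $r\ge2$. Put $\kappa=1/(100rK)$ and now write $T_i=b_i/\beta_1$. Let $\mathcal B$ be the set of tuples $\mathbf b=(b_1,\dots,b_r)$ with

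$$|b_1\cdots b_r-X|\le\epsilon X,\qquad \epsilon^{-\kappa}<T_i\le\epsilon^{-2\kappa}\quad(2\le i\le r).$$

By (4), we have $\epsilon X=\beta_1^{r-1}\epsilon^{o(1)}\ge\epsilon^{-1/2+o(1)}$, and each tuple satisfies

$$\epsilon\prod_{i\le r}T_i^K=\epsilon^{o(1)}. \tag{6}$$

Consequently $T_1\ge\epsilon^{-\kappa}$, $\epsilon b_1\ge\epsilon^{1/50}$, and $\epsilon b_i=o(1)$ for all $i\le r$. Let $V$ count the tuples in $\mathcal B$ for which $p_i'\in E(b_i)$ for all $i\le r$. If $V>0$, then $\mathcal E$ holds.

*First moment.* Fix $b_3,\dots,b_r$ and a dyadic range $(B,2B]$ for $b_2$, and put $X'=X/(b_3\cdots b_r)$. Here $\epsilon^{-1/2}\le B\le\epsilon^{-1}$, and $\delta=\epsilon X'/(2B)$ satisfies $\epsilon^{1/50}\le\delta=o(1)$. Lemma 4(b) supplies $\gg\epsilon X'$ pairs $(b_1,b_2)$. Summing over the $\gg\ell$ dyadic ranges and over $b_3,\dots,b_r$ gives $|\mathcal B|\gg\epsilon X\ell^{r-1}$.

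On the other hand, Lemma 4(a) gives

$$\sum_{\mathbf b\in\mathcal B}\prod_i\frac{b_i}{\varphi(b_i)}\ll\epsilon X\ell^{r-1}.$$

By Cauchy–Schwarz, $\sum_{\mathcal B}\prod_i\varphi(b_i)/b_i$ has order $\epsilon X\ell^{r-1}$. Put $\omega=(\epsilon^rX)^d$. By (3), $\mathrm EV$ has order $\epsilon X\ell^{r-1}\omega=M'$.

*Second moment.* Classify pairs $\mathbf b,\mathbf b'$ by the set $J=\{i:b_i\ne b_i'\}$.

- The pairs with $J=\emptyset$ contribute $\mathrm EV$.

- The case $J=\{i\}$ cannot occur, since it forces $|b_i-b_i'|\le3\epsilon b_i<1$.

- Suppose $2\le|J|<r$. Fix $\mathbf b$ and put $U=\prod_{i\in J}b_i$, so $\epsilon U\ge\epsilon\beta_1^2\ge1$. The product $\prod_{i\in J}b_i'$ is within $3\epsilon U$ of $U$. By the divisor bound there are at most $\epsilon^{1-o(1)}U$ choices of $\mathbf b'$. By Lemma 5 and (6), their probabilities conditional on the success of $\mathbf b$ sum to at most
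$$\epsilon^{1-o(1)}U(\epsilon^{|J|}U)^d=\epsilon^{1-o(1)}\prod_{i\in J}T_i^K\le\epsilon^{K\kappa-o(1)}.$$
These pairs contribute $o(1)$.

- Suppose $|J|=r$ and every $\gcd(b_i,b_i')$ is at most $\epsilon^{-\kappa}$. Since $\epsilon b_ib_i'\ge\epsilon^{-2\kappa}$, Lemma 5 bounds the contribution by $(1+o(1))(\mathrm EV)^2$.

- Suppose $|J|=r$ and some gcd $g$ exceeds $\epsilon^{-\kappa}$. Given $\mathbf b$, there are $\epsilon^{-o(1)}$ choices of $g$. The product of $\mathbf b'$ is a multiple of $g$ in an interval of length $2\epsilon X$. Hence there are at most $\epsilon^{\kappa-o(1)}(\epsilon X)^2$ such pairs. Each has probability at most $\epsilon^{-o(1)}\omega^2$ by Lemma 5. They contribute $o(1)$.

Thus $\mathrm{Var}\,V\le\mathrm EV+o(1)$, and Chebyshev's inequality gives $\Pr(V=0)\ll1/M'+o(1)$. Letting $x\to\infty$ and then $y\to\infty$ completes the proof. □

### 4.3 Solution for an independent population

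**Theorem 2.** *Let $n$ be the table of $N$ independent samples from $p_1\otimes\dots\otimes p_m$, with typical marginals. Then each of $D(n)$, $D^-(n)$ and $D^+(n)$ is $\asymp_P\sqrt N+R_N$.*

*Proof.* We have $|n-NP|=O_P(\sqrt N)$. Apply Theorem 1 at $N_\pm=N\pm A(\sqrt N+R_N)$. It gives $v_\pm\in\mathcal I$ with $|v_\pm-N_\pm P|=O_P(R_N)$, and the limiting probability bounds do not depend on $A$. Since $P$ is positive, $v_-\le n\le v_+$ with probability arbitrarily close to one when $A$ is large. All cells of $n$ are nonempty with probability tending to one. This proves the upper bounds.

For the lower bounds it suffices to treat $D$. If $R_N/\sqrt N\to\infty$, use $D(n)\ge\Delta_N(p)-|n-NP|$.

Otherwise $R_N=O(\sqrt N)$. Consider a $2\times2$ subtable in the first two features, with the other features fixed. Its determinant vanishes on $\mathcal I$, so at $n$ it is $O(ND(n))$. By the multinomial central limit theorem, this determinant divided by $N^{3/2}$ has a nondegenerate normal limit, given $p$. Hence $D(n)/\sqrt N$ is bounded away from zero in probability. □

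The arithmetic of the marginals does matter. Call a vector $p$ on $k$ levels *Diophantine* if $\|h\cdot p'\|\gg_{p,\eta}|h|^{-(k-1)-\eta}$ for every $\eta>0$ and every nonzero integer vector $h$. Almost every $p$ is Diophantine, by the Borel–Cantelli lemma. By Schmidt's theorem [12], so is every $p$ whose entries are algebraic and linearly independent over $\mathbb Q$.

**Proposition 1.** *(a) For fixed rational marginals, $\Delta_N(p)$ is bounded.*

*(b) For fixed Diophantine marginals, $\Delta_N(p)\le N^{1-1/\alpha+o(1)}$. For each $\eta>0$, we also have $\Delta_N(p)\ge N^{1-1/\alpha-\eta}$ outside a set of integers $N$ of density zero.*

*(c) The worst case $\sup_p\Delta_N(p)$ has order $N^{1-1/m}$.*

*Proof.* (a) Use the integer multiples of one integral table proportional to $P$.

(b) The dual of $\Lambda_\epsilon(p_i)$ is displayed in the proof of Lemma 3. The Diophantine condition says that its nonzero vectors have length at least $\epsilon^{o(1)}$. By transference and Minkowski's second theorem [1], the covering radius and all successive minima of $\Lambda_\epsilon(p_i)$ are $\epsilon^{o(1)}$. Hence $q_\epsilon(p_i)=\beta_i\epsilon^{o(1)}$, and there are at most $T^{k_i}\epsilon^{-o(1)}$ denominators up to $T\beta_i$. Algorithm 1 gives the upper bound.

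For the lower bound, take $\eta$ small, $N\in[X,2X]$ and $\epsilon=2X^{-1/\alpha-\eta}$. Summing over dyadic boxes, the number of tuples of $\epsilon$-denominators with product at most $4X$ is at most

$$\epsilon^{-o(1)}\big(X/(\beta_1\cdots\beta_m)\big)^K=\epsilon^{-1}X^{-\eta\alpha K+o(1)}.$$

Each tuple satisfies (2) for $O(\epsilon X)$ integers $N$. Now apply Lemma 2.

(c) For the upper bound, take $v_i=\lfloor N^{1/m}p_i\rfloor$ coordinatewise. For the lower bound, put $\epsilon=N^{-1/m}/12$ and $p_i(1)=1/2+2\epsilon$. An $\epsilon$-denominator $b$ yields a fraction with $0<a/b-1/2\le3\epsilon$, so $b\ge1/(6\epsilon)$. Then $b_1\cdots b_m\ge2^mN$, and (2) fails. □

### 4.4 The general case

For dependent data, even fractional removal typically costs a positive fraction of the samples. Let $\widetilde D(n)$ be the minimum of $|n-u|$ over real tables $u=u_1\otimes\dots\otimes u_m$ with $0\le u\le n$. Then $\widetilde D(n)/|n|$ is the index of [11].

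**Theorem 3.** *If $n$ is uniformly distributed over all tables with $N$ samples, then $D^-(n)-\widetilde D(n)\asymp_P R_N$.*

*Proof.* In this proof let $P$ be uniform on the simplex of all probability tables. Round down all entries of $NP$ but the last, and choose the last to make the total $N$. The resulting law is within $o(1)$ of uniform in total variation, so we may use it for $n$. For a constant $C=C(P)$,

$$(N-C)P\le n\le(N+C)P. \tag{7}$$

Let $W$ be the maximum of $|u|$ over real product tables $0\le u\le P$. By (7), $N-\widetilde D(n)$ differs from $NW$ by at most $C$.

A maximizer is positive, because a zero entry of a factor could be increased. Write $u=e^\xi$, where $\xi$ lies in the space $\mathcal L$ of tables of the form $\sum_i\xi_i(z_i)$. We are maximizing the strictly convex function $\sum_ze^{\xi(z)}$ over the polyhedron $\xi\le\log P$. At a maximizer, the derivative in every nonzero feasible direction is strictly negative, since otherwise strict convexity would give a larger value. Hence every maximizer is a vertex. Compactness of the unit feasible directions, and then of the feasible tables, gives $c=c(P)>0$ with

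$$W-|u|\ge c\min_{u^*}|u-u^*| \tag{8}$$

for all feasible $u$. Here $u^*$ ranges over the maximizers.

Each vertex is determined by the equations $\xi(z)=\log P(z)$ on one of finitely many sets of $\dim\mathcal L$ cells. Since $\dim\mathcal L<\prod_ik_i$, the entries of $P$ on such a set have a joint density. The corresponding candidate is $s\,p_1\otimes\dots\otimes p_m$, where $(s,p)$ is a diffeomorphic image of these entries and so also has a density. Condition on $s$ and apply Theorem 1 at $sN$. A union bound over the candidates shows that the distance from $Nu^*$ to $\mathcal I$ is $\asymp_PR_N$, simultaneously for all maximizers.

If $v\in\mathcal I$ and $v\le n$, apply (8) to $v/(N+C)$. This gives the lower bound. For the upper bound, choose $v\in\mathcal I$ within $O_P(R_N)$ of $(N-AR_N)u^*$. Since $0<u^*\le P$, (7) gives $v\le n$ with probability arbitrarily close to one when $A$ is large. Finally, $|v|=NW-O_P(R_N)$. □

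## 5 Solving the Tailoring Problem for Many Features

Now fix $k\ge2$, give every feature $k$ levels, and let $m\to\infty$. The marginals are drawn independently from a fixed law $\nu$ with bounded density and compact support in the open simplex. The table $n$ records $N$ independent samples from $P=p_1\otimes\dots\otimes p_m$. Constants in this section do not depend on $m$.

Since $\mathrm E|n-NP|\le\sqrt{k^mN}$, fractional weights cost $o(N)$ as soon as $N/k^m\to\infty$.

### 5.1 Trading accuracy against denominators

Identify $\mathbb R^{k-1}$ with the vectors $w\in\mathbb R^k$ of sum zero by dropping the last coordinate. Define

$$\psi_{1,p}(w)=\max_a\frac{w(a)}{p(a)},\qquad\psi_{2,p}(w)=\sum_a\frac{w(a)^2}{p(a)} .$$

The function $\psi_{j,p}$ is positively homogeneous of degree $j$ and comparable to $|w|^j$. For $j=1,2$, put

$$\theta_j=\frac{k-1}{jk},\qquad \Gamma_j=\mathrm E\min_{(t,w)\in\Lambda,\ t>0}\big\{\log t+\psi_{j,p}(w/t)\big\}.$$

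Here $p\sim\nu$, and $\Lambda$ is an independent Haar-random lattice of determinant one in $\mathbb R^k$. Fix $j$, drop it from $\theta_j$ and $\Gamma_j$, and let

$$H_\lambda(p)=\min_v\big\{\log b+\lambda\psi_{j,p}(v/b-p)\big\},$$

where $v$ ranges over integer vectors with coordinate sum $b\ge1$.

**Lemma 6.** *The constant $\Gamma$ is finite, and $0\le H_\lambda(p)\ll\log\lambda$ for $\lambda\ge2$. For each fixed $\gamma>0$, in probability,*

$$\frac1m\sum_{i=1}^mH_{\gamma m}(p_i)-\theta\log m\longrightarrow\Gamma+\theta\log\gamma .$$

### 5.2 The limiting cost

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Fix $j\in\{1,2\}$. Suppose $N^{1/m}\to\infty$ and $N^{1/m}/m^{\theta_j}\to c\in[0,\infty]$. Put*

$$L=\frac{\theta_j}{e}\Big(\frac{e^{\Gamma_j}}c\Big)^{1/\theta_j}\in[0,\infty].$$

*Then, in probability,*

$$\frac{D^-(n)}N\to1-e^{-L}\quad\text{if }j=1,\qquad\qquad\frac{D(n)}N\to2\Phi(\sqrt L)-1\quad\text{if }j=2.$$

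For binary features $\theta_1=1/2$ and $\theta_2=1/4$. So duplication, which does not affect the order in Theorem 2, halves the logarithm of the critical sample size.

*Proof.* The smallest entry of $NP$ grows superexponentially. By Chernoff's bound over the $k^m$ cells, $n=(1+o(1))NP$ uniformly, with probability tending to one. In particular, no cell is empty.

For a nonzero $v=v_1\otimes\dots\otimes v_m\in\mathcal I$, write $b_i=|v_i|$, $Q=v/|v|$ and $s=|v|/N$. Put $g_i=\psi_{j,p_i}(v_i/b_i-p_i)$. Since $D(n)\le D^-(n)\le N$, only $s\le2$ matters. Assume first that $0<c<\infty$. The number $\gamma_*=\theta/L$ satisfies

$$\Gamma+\theta\log\gamma_*-\theta=\log c. \tag{9}$$

*The total error is at least $L$.* Suppose $J\subseteq[m]$ omits at most $m^{3/4}$ features. Then

$$\log(2N)+\gamma_*m\sum_{i\in J}g_i\ge\sum_{i\in J}H_{\gamma_*m}(p_i)=\sum_{i=1}^mH_{\gamma_*m}(p_i)-o(m).$$

By Lemma 6 and (9), $\sum_{i\in J}g_i\ge L-o_P(1)$, uniformly in $v$ and $J$. Consequently each $v$ satisfies one of two alternatives:

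- **(A)** More than $m^{3/4}$ features have $g_i>m^{-1/2}$.
- **(B)** Some set $J$ has $\max_{i\in J}g_i\le m^{-1/2}$ and $\sum_{i\in J}g_i=L+o_P(1)$.

For (B), start with all features having $g_i\le m^{-1/2}$ and discard them one at a time until the sum is at most $L$.

*Any larger total error is attainable.* Fix $L'>L$ and put $\gamma=\theta/L'<\gamma_*$. Let $v_i$ attain $H_{\gamma m}(p_i)$. Then $\max_ig_i=O((\log m)/m)$, so the $v_i$ are positive for large $m$.

The sum $\sum_ig_i$ is a supergradient at $\gamma$ of the concave function $\gamma\mapsto m^{-1}\sum_iH_{\gamma m}(p_i)$. Applying Lemma 6 to difference quotients gives $\sum_ig_i\to\theta/\gamma=L'$. It follows that

$$\frac1m\sum_i\log b_i-\theta\log m\to\Gamma+\theta\log\gamma-\theta<\log c .$$

Hence $\prod_ib_i=o_P(N)$. Integer multiples of this table therefore achieve any prescribed limiting value of $s$, with the same $Q$.

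*Removal only, $j=1$.* We have $\max_zQ(z)/P(z)=\prod_i(1+g_i)$. Under (A) this product tends to infinity, and under (B) it is at least $e^L-o_P(1)$. Thus $v\le n$ forces $s\le e^{-L}+o_P(1)$. The construction gives $v\le n$ for every limiting value $s<e^{-L'}$. Let $L'\downarrow L$.

*Removal and duplication, $j=2$.* The relative cost is $|P-sQ|+o_P(1)$. The Hellinger affinity of $p_i$ and $v_i/b_i$ is at most $1-c_0g_i$ for a constant $c_0>0$. Under (A) the affinity of $P$ and $Q$ therefore tends to zero, and $|P-sQ|\ge1-o(1)$.

Under (B), marginalize to $J$, which cannot increase the $\ell_1$ distance. Under $P$, the ratio $Q_J/P_J$ is a product of independent factors with mean one and variances $g_i$, all uniformly close to one. Expanding the logarithm and applying Lindeberg's theorem shows that it converges in law to $e^{\sqrt LG-L/2}$, with $G$ standard normal. Its second moment $\prod_{i\in J}(1+g_i)$ is bounded. Hence, uniformly for $s\le2$,

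$$|P_J-sQ_J|\to\mathrm E\big|1-se^{\sqrt LG-L/2}\big|\ge2\Phi(\sqrt L)-1 .$$

For the inequality, integrate against $\operatorname{sign}(\sqrt L-G)$, which has mean zero under the weight $e^{\sqrt LG-L/2}$. Equality holds at $s=e^{-L/2}$. The same calculation with $J=[m]$ shows that the construction attains $2\Phi(\sqrt{L'})-1$. Let $L'\downarrow L$.

Finally, the lower bound on the total error remains valid when $N$ decreases, and the construction remains valid when $N$ increases. This gives the cases $c=0$ and $c=\infty$. □

## 6 Conclusion

Guaranteeing a submodular fitting error for all labels amounts to finding a nearby integer table of rank one. We determined the typical distance to such tables up to constant factors for every fixed shape, and the exact limiting relative cost for many features. For most shapes, integrality costs more than sampling noise. This supports using real weights whenever the fitting procedure accepts them.

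Our results concern guarantees for all labels; a particular label vector may give a submodular error without exact independence. We have not determined whether $\Delta_N/R_N$ has a limit law, and the constants $\Gamma_j$ are given as lattice averages rather than in closed form.

## Appendix

### Proof of Lemma 1

The implication (ii)⇒(i) is Theorem 1 of [15]. For the converse, let $Y$ be any function of the features other than $Z_i$. Then $f([m]\setminus\{i\})=f([m])=0$, so submodularity gives $f(\{i\})\ge f(\emptyset)$. Hence $\mathrm E[Y\mid Z_i]$ is constant. Thus each feature is independent of all the others jointly, which is (ii).

Clearly (iii) implies (ii). Under (ii), $n$ is a rational multiple of a tensor product of nonnegative primitive integer vectors. Such a product is primitive, so the multiplier is an integer. Absorbing it into the first vector gives (iii). □

### Proof of Lemma 2

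Let $v=v_1\otimes\dots\otimes v_m$, $b_i=|v_i|$ and $B=\prod_ib_i$. If $|NP-v|\le\epsilon N/2$, then $|B-N|\le\epsilon N/2$. Summing over the other features gives $|Np_i-Bv_i/b_i|\le\epsilon N/2$. Hence $|p_i-v_i/b_i|\le\epsilon$.

Conversely, form $v_i$ as in step 3 of Algorithm 1. Each coordinate of $v_i/b_i-p_i$ has absolute value at most $K\epsilon$, so $v_i\ge0$. Also $|v_i/b_i-p_i|\le2K\epsilon$. Therefore $|v/B-P|\le2mK\epsilon$, and $|v-NP|\le|B-N|+2mK\epsilon N$. □

### Proof of Lemma 3

The first bound follows from $\sum_{b\le y\beta}(2\epsilon b)^{k-1}\ll y^k$.

For the second, we may assume that $y$ is large. The region $|w|_\infty<t<y$ contains a ball of radius $\gg y$. If $q_\epsilon>y\beta$, this ball misses $\Lambda_\epsilon(p)$. The transference theorem [1] bounds the covering radius times the length of the shortest nonzero dual vector by a constant. So the dual lattice

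$$\{(\beta(h_0+h\cdot p'),\ \epsilon\beta h):h_0\in\mathbb Z,\ h\in\mathbb Z^{k-1}\}$$

has a nonzero vector of length $O(1/y)$. Since $\beta\ge1$, this vector has $h\ne0$. There are $O((y\epsilon\beta)^{-(k-1)})$ possible values of $h$. Each satisfies $\|h\cdot p'\|\ll1/(y\beta)$ with probability $O(1/(y\beta))$. The product is $O(y^{-k})$. □

### Proof of Lemma 4

(a) Shiu's theorem [13] concerns nonnegative multiplicative functions $F$ with $F(\pi^a)\le A^a$ on prime powers and $F(u)\ll_\eta u^\eta$ for all $\eta>0$. For fixed $\eta>0$ and $X^\eta<H\le X$, it gives

$$\sum_{X-H<u\le X}F(u)\ll\frac H{\log X}\exp\Big(\sum_{\pi\le X}\frac{F(\pi)}\pi\Big),$$

where $\pi$ runs over primes. The function $F(u)=\tau_r(u)(u/\varphi(u))^r$ qualifies and has $F(\pi)=r+O(1/\pi)$. Mertens' estimate finishes the proof.

(b) Van der Corput's third derivative test [14, Theorem 5.11] bounds an exponential sum of length $B$ by $O(B\lambda^{1/6}+B^{1/2}\lambda^{-1/6})$ when the third derivative of the phase has order $\lambda$. For the phase $hX/b$ with $h\ge1$, we have $\lambda=hX/B^4\in[B^{-5/2},hB^{-1/2}]$. Thus

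$$\sum_{B<b\le2B}e^{2\pi ihX/b}\ll h^{1/6}B^{11/12}.$$

The Erdős–Turán inequality [6] with cutoff $H$ bounds the counting error by $O(B/H+H^{1/6}B^{11/12})$. Take $H=\lceil B^{1/14}\rceil$. □

### Proof of Lemma 5

Put $g=\gcd(b,b')$. Rational points with the distinct reduced denominators $b,b'$ differ by at least $g/(bb')$ in some coordinate. If $\rho>2$, the events are therefore disjoint. Assume $\rho\le2$.

Let $I_b$ be the indicator of $\|bp'\|\le\epsilon b$. In one dimension, as $a$ runs modulo $b$ and $a'$ runs over $\mathbb Z$, the difference $a/b-a'/b'$ takes each multiple of $g/(bb')$ exactly $g$ times. Comparing a sum with an integral, the overlap has measure

$$g\sum_{h\in\mathbb Z}\Big(2\epsilon-\frac{|h|g}{bb'}\Big)_+=4\epsilon^2bb'+O(g\epsilon).$$

In dimension $d$, $\mathrm E[I_bI_{b'}]$ is the $d$-th power of this quantity. Applying the same formula to divisors $c\mid b$ and $c'\mid b'$ gives

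$$|\mathrm{Cov}(I_c,I_{c'})|\ll\rho\,(\epsilon^2bb')^d .$$

By Möbius inversion, $\mathbf 1_{E(b)}=\sum_{c\mid b}\mu(b/c)I_c$. The divisor bound and (3) now give the lemma. □

### Proof of Lemma 6

Put $\epsilon=\lambda^{-1/j}$, so that $\beta=\lambda^\theta$. By homogeneity,

$$H_\lambda(p)-\theta\log\lambda=F(p,\Lambda_\epsilon(p)),\qquad F(p,\Lambda):=\min_{(t,w)\in\Lambda,\ t>0}\{\log t+\psi_{j,p}(w/t)\}.$$

Each sublevel set of the expression in braces is bounded, uniformly in $p$, and its closure meets $t=0$ only at the origin. So the minimum is attained and $F$ is continuous.

The equidistribution theorem for expanding horospheres [8] states that, when $p$ has a density, $(p,\Lambda_\epsilon(p))$ converges in law to $(p,\Lambda)$ with $\Lambda$ an independent Haar-random lattice. Hence $F(p,\Lambda_\epsilon(p))$ converges in law to $F(p,\Lambda)$.

It remains to bound the tails. Choosing $b=q_\epsilon(p)$ gives $H_\lambda\le\log q_\epsilon+O(1)\ll\log\lambda$. By Lemma 3, it also gives $\Pr(F>z)\ll e^{-kz}$ for $z\ge0$.

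If $F\le-z$, then some $b\le B:=\beta e^{-z}$ satisfies $\|bp'\|\ll\epsilon b(\log(B/b))^{1/j}$. Therefore

$$\Pr(F\le-z)\ll\epsilon^{k-1}\sum_{b\le B}b^{k-1}\big(\log(B/b)\big)^{(k-1)/j}\ll\epsilon^{k-1}B^k=e^{-kz}.$$

Thus $\Gamma$ is finite, the mean of $H_\lambda-\theta\log\lambda$ tends to $\Gamma$, and its variance is bounded. Chebyshev's inequality with $\lambda=\gamma m$ completes the proof. □
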